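# A Short Convergence Proof for Stochastic Coordinate Descent with Sequential Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Ho and Rangarajan stated $O(1/K)$ and $O(1/K^2)$ bounds for accelerated stochastic coordinate descent on convex and strongly convex nonsmooth problems. Their method works on a monotone family of convex, block-smooth upper approximations, and its parameters must pass a step-size test. We analyze both cases with one three-line potential inequality, without estimate sequences or dual variables. After a misprinted step length is corrected, the strongly convex bound follows with its published parameters and constants. The convex bound is false with its published parameters, as a one-dimensional example shows. We prove it for those parameters with the leading term doubled. We also prove it with its published constants when the smoothing parameter is held fixed and the initial weight is halved. With square-root sampling, all three parameter choices pass the test automatically.

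## 1 Introduction

Let $f=h+g$, where $h$ is smooth and convex and $g$ is convex but nonsmooth. The method of Deng, Ho and Rangarajan [DHR13] takes accelerated steps along random coordinate blocks of smooth convex surrogates $f_0\ge f_1\ge\cdots\ge f$. Their Theorem 1 bounds the expected error after $K+1$ steps. The paper outlines a proof by estimate sequences with a residual term.

We give a complete proof by a shorter route. A single auxiliary point is written in two ways, and this splits the expected potential after a step into two tangent lower bounds for the current surrogate. One is evaluated at the current iterate and the other at the minimizer. Changing the surrogate needs no estimate, because it can only lower the potential. The argument is the same with or without strong convexity, for any sampling law that passes the algorithm's step-size test.

The strongly convex half of the theorem follows as stated. The convex half cannot be proved as stated, since its leading constant is too small for its parameters (Proposition 1). We therefore prove two versions of it, one keeping the published parameters and one keeping the published bound.

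**Related Work:** The ingredients of our proof are classical. The smoothing construction is due to Nesterov [Nes05]. The potential, and the use of convexity of the squared norm to absorb strong convexity, follow his analysis of accelerated coordinate descent [Nes10]. Monotone smoothing from above appears in [DBW12] as well as [DHR13]. Square-root sampling is due to [AQRY16] and [NS17]. Accelerated coordinate descent on a fixed smoothing, which we use in one case, is studied in [NS17] and [CN24].

We know of no complete published proof of the theorem of [DHR13], so we compare with the nearest arguments.

- The randomized estimate sequences of Lee and Sidford [LS13], to which [DHR13] refers, require a recursion for the minimum value of a random quadratic and an induction comparing that value with the objective.
- The linear-coupling proof of [AQRY16] treats a fixed smooth function. It uses four lemmas for the strongly convex case and handles the convex case separately.
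- Ouyang and Gray [OG12] give a potential argument with decreasing smoothing for stochastic full gradients. It uses a max-representation of $g$ and tracks the error caused by each change of surrogate.
- Alacaoglu et al. [ATFC17] obtain $O(1/K)$ for a related coordinate method. They use inequalities for the dual maximizer and an induction on parameters defined by a cubic equation.
- Tran-Dinh and Liu [TL20] obtain both rates for a primal-dual coordinate method through an augmented Lagrangian.

The last two works also allow constraints and proximal terms, which we do not treat. Our contribution is the reduction of the whole analysis to Lemma 1 below, which needs none of these devices, together with the correction of the convex bound.

## 2 Algorithm and Convergence Analysis

Consider

$$\min_{x\in\mathbb R^d} f(x)=h(x)+g(x), \tag{1}$$

with a minimizer $x^*$ and optimal value $f^*$. Here $g$ is convex, $h$ is differentiable, and $h-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$. Norms are Euclidean. The coordinates are divided into $p$ blocks, and $\nabla_j$ denotes the gradient in block $j$, padded with zeros.

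**Definition 1 (Sequential smoothing, after [DHR13])** *Let $\delta,\beta_1,\dots,\beta_p,L_1,\dots,L_p$ be positive. Differentiable functions $f_\mu=h+g_\mu$, $\mu>0$, with $g_\mu$ convex, form a sequential smoothing of $f$ if:*

1. *$f\le f_{\mu'}\le f_\mu$ whenever $\mu'\le\mu$;*
2. *$f_\mu\le f+\delta\mu$;*
3. *$\nabla_jf_\mu$ is Lipschitz along block $j$ with constant $L_j+\beta_j/\mu$.*

Convexity of $g_\mu$ is implicit in [DHR13]. A remark at the end of this section shows that it cannot be omitted.

Given a non-increasing sequence $\mu_k>0$, write

$$f_k=f_{\mu_k},\quad L_j^{(k)}=L_j+\frac{\beta_j}{\mu_k},\quad L_0=\sum_{j=1}^pL_j,\quad \beta_0=\sum_{j=1}^p\beta_j,\quad S^{(k)}=L_0+\frac{\beta_0}{\mu_k}.$$

We use one standard fact about smooth functions. Integrating condition 3 along a block step gives

$$f_k\Big(y-\frac{\nabla_jf_k(y)}{L_j^{(k)}}\Big)\le f_k(y)-\frac{\|\nabla_jf_k(y)\|^2}{2L_j^{(k)}}. \tag{2}$$

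**An Example:** The construction of [Nes05], shifted upward as in [DHR13], smooths $|t|$ by

$$H_\mu(t)=\max_{|u|\le1}\{tu+\mu(1-u^2)\}.$$

This function is convex in $t$, non-decreasing in $\mu$, and lies between $|t|$ and $|t|+\mu$. Its derivative is $t/(2\mu)$ clipped to $[-1,1]$.

**Optimization Algorithm:** We state the method of [DHR13] with a general sampling law $q^{(k)}$, and give the name $v_k$ to the point toward which it extrapolates.

> **Algorithm 1**
>
> **Input:** $x_0$, $K\ge0$, $\gamma_0>0$, sequences $\mu_k$ and $\alpha_k\in(0,1)$, and positive probability vectors $q^{(k)}$.
>
> Put $v_0=y_0=x_0$, $\ \gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\sigma$ and $\ \theta_k=\dfrac{\alpha_k\gamma_k}{\gamma_k+\alpha_k\sigma}$. The parameters must pass the test
>
> $$\gamma_{k+1}\ge\alpha_k^2\,\max_j\frac{L_j^{(k)}}{(q_j^{(k)})^2},\qquad 0\le k\le K. \tag{T}$$
>
> **For** $k=0,\dots,K$, draw a block $i$ from $q^{(k)}$, independently of the past, and set
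>
> $$x_{k+1}=y_k-\frac{1}{L_i^{(k)}}\nabla_if_k(y_k), \tag{3}$$
>
> $$v_{k+1}=x_k+\frac{x_{k+1}-x_k}{\alpha_k}+\Big(\frac1{\alpha_kL_i^{(k)}}-\frac{\alpha_k}{q_i^{(k)}\gamma_{k+1}}\Big)\nabla_if_k(y_k), \tag{4}$$
>
> $$y_{k+1}=x_{k+1}+\theta_{k+1}(v_{k+1}-x_{k+1}). \tag{5}$$
>
> **Output:** $x_{K+1}$.

Two sampling laws are of interest.

- *Proportional sampling*, $q_j^{(k)}=L_j^{(k)}/S^{(k)}$, is the law of [DHR13]. For it, (4) and (5) combine into their update of $y_{k+1}$. The maximum in (T) equals their $L^{(k)}=[S^{(k)}]^2/\min_jL_j^{(k)}$, so (T) is exactly the requirement in their algorithm.
- *Square-root sampling* takes $q_j^{(k)}\propto(L_j^{(k)})^{1/2}$. The maximum in (T) is then $\big(\sum_j(L_j^{(k)})^{1/2}\big)^2$, which is at most $pS^{(k)}$ by Cauchy–Schwarz.

We have corrected two misprints in the listing of [DHR13]. It calls $\mu_k$ non-decreasing, although the text says non-increasing. It also has $L_i$ in place of $L_i^{(k)}$ in (3). Read literally, that step would be arbitrarily long for $f=|x|$ as $L_1\to0$.

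Put $R=\|x_0-x^*\|$ and $D=f_0(x_0)-f^*$. The quantity $D$ is written $\phi_0(x_0)-f(x^*)$ in [DHR13].

**Theorem 1** *Run Algorithm 1 on a sequential smoothing of (1), with a sampling law for which (T) holds. In (i) and (ii), let $\sigma=0$, $R>0$, $\alpha_k=\frac2{k+3}$ and $c=R\sqrt{2p\beta_0/\delta}$.*

*(i) (Convex case, published parameters.) If $\mu_k=\frac c{k+2}$ and $\gamma_0=4p\big(L_0+\frac{\beta_0}c(K+2)\big)$, then*

$$Ef(x_{K+1})-f^*\le\frac{4\sqrt{2p\delta\beta_0}\,R}{K+3}+\frac{2D+4pL_0R^2}{(K+2)(K+3)}.$$

*(ii) (Convex case, published bound.) If $\mu_k\equiv\frac c{K+3}$ and $\gamma_0=2p\big(L_0+\frac{\beta_0}c(K+2)\big)$, then*

$$Ef(x_{K+1})-f^*\le\frac{2\sqrt{2p\delta\beta_0}\,R}{K+3}+\frac{2D+2pL_0R^2}{(K+2)(K+3)}.$$

*(iii) (Strongly convex case, published parameters and bound.) If $\sigma>0$, $\alpha_k=\frac3{k+4}$, $\mu_k=\frac{18p\beta_0}{\sigma(k+2)(k+3)}$ and $\gamma_0=3pL_0(K+2)+\sigma$, then*

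$$Ef(x_{K+1})-f^*\le\frac{54\delta p\beta_0}{\sigma(K+3)(K+4)}+\frac{9pL_0R^2}{(K+3)(K+4)}+\frac{6D+3\sigma R^2}{(K+2)(K+3)(K+4)}.$$

*With square-root sampling, (T) holds in all three cases. With proportional sampling, it holds in (i) and (iii) if $\min_jL_j^{(k)}\ge S^{(k)}/(2p)$ for all $k\le K$, and in (ii) if the $L_j^{(k)}$ do not depend on $j$.*

The convex bound of [DHR13] is the bound in (i) with leading coefficient $2$ instead of $4$. Part (ii) implies that bound, since by monotonicity its $D$ is no larger than the $D$ of part (i). The one surrogate used in (ii) is the member of index $K+1$ of the published sequence.

All three parts come from the following lemma. Let $E_k$ denote expectation over the block drawn at step $k$, given the past.

**Lemma 1** *If (T) holds, the potential $V_k=f_k(x_k)-f^*+\frac{\gamma_k}2\|v_k-x^*\|^2$ satisfies*

$$E_kV_{k+1}\le(1-\alpha_k)V_k+\alpha_k\delta\mu_k,\qquad 0\le k\le K.$$

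*Proof.* Translate so that $x^*=0$ and $f^*=0$. Drop the index $k$ from $x,y,v,\alpha,\gamma,q$, and write $\gamma_+=\gamma_{k+1}$. Put

$$w=x+\frac{y-x}{\alpha},\qquad G=\nabla f_k(y),\qquad \xi=\frac{\nabla_if_k(y)}{q_i},$$

so that $E_k\xi=G$. Since $\theta_k=\alpha\gamma/(\gamma_++\alpha\gamma)$, the relation $y=x+\theta_k(v-x)$ says that $\gamma_+(y-x)=\alpha\gamma(v-y)$. Hence $w-y=\frac{1-\alpha}\alpha(y-x)=\frac{(1-\alpha)\gamma}{\gamma_+}(v-y)$, which gives two descriptions of $w$:

$$-\alpha w=(1-\alpha)(x-y)-\alpha y,\qquad \gamma_+w=(1-\alpha)\gamma v+\alpha\sigma y. \tag{6}$$

Substituting (3) into (4) gives $v_{k+1}=w-\alpha\xi/\gamma_+$. By monotonicity, (2) and (T),

$$f_{k+1}(x_{k+1})\le f_k(x_{k+1})\le f_k(y)-\frac{\alpha^2}{2\gamma_+}\|\xi\|^2 .$$

The last term cancels the $\|\xi\|^2$ term in the expansion of $\frac{\gamma_+}2\|v_{k+1}\|^2$. Therefore

$$\begin{aligned}
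E_kV_{k+1}&\le f_k(y)-\alpha\langle G,w\rangle+\tfrac{\gamma_+}2\|w\|^2\\
&\le(1-\alpha)\Big[f_k(y)+\langle G,x-y\rangle+\tfrac\gamma2\|v\|^2\Big]+\alpha\Big[f_k(y)-\langle G,y\rangle+\tfrac\sigma2\|y\|^2\Big]\\
&\le(1-\alpha)V_k+\alpha f_k(0).
\end{aligned}$$

The second line uses the first identity of (6) for the inner product, and the second identity with convexity of $\|\cdot\|^2$ for the square. The third line uses convexity of $f_k$ in the first bracket and $\sigma$-strong convexity in the second. Finally, $f_k(0)\le\delta\mu_k$ by condition 2. ∎

*Proof of Theorem 1.* Let $\lambda_k=\prod_{t<k}(1-\alpha_t)$, so that $\gamma_k=\sigma+\lambda_k(\gamma_0-\sigma)$. Divide Lemma 1 by $\lambda_{k+1}$, take expectations and sum. Since $f\le f_{K+1}$,

$$Ef(x_{K+1})-f^*\le\lambda_{K+1}\Big(D+\frac{\gamma_0}2R^2+M\Big),\qquad M=\delta\sum_{k=0}^K\frac{\alpha_k\mu_k}{\lambda_{k+1}}. \tag{7}$$

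In (i) and (ii) we have $\lambda_{k+1}=\frac2{(k+2)(k+3)}$, $\ \alpha_k/\lambda_{k+1}=k+2$, and $2p\beta_0R^2/c=\delta c=\sqrt{2p\delta\beta_0}\,R$.

- In (i), $\frac{\gamma_0}2R^2=2pL_0R^2+\delta c(K+2)$ and $M=\delta c(K+1)$.
- In (ii), $\frac{\gamma_0}2R^2=pL_0R^2+\frac12\delta c(K+2)$ and $M=\frac{\delta c}{K+3}\sum_{k=0}^K(k+2)\le\frac12\delta c(K+2)$.

In (iii) we have $\lambda_{k+1}=\frac6{(k+2)(k+3)(k+4)}$ and $\alpha_k/\lambda_{k+1}=\frac12(k+2)(k+3)$, so $M=9\delta p\beta_0(K+1)/\sigma$. Inserting these values in (7), and using $K+1\le K+2$, gives the three bounds.

It remains to check the assertions about (T). For $k\le K$,

$$\begin{aligned}
\text{(i)}\quad&2pS^{(k)}\alpha_k^2=4pS^{(k)}\tfrac{k+2}{k+3}\lambda_{k+1}\le4pS^{(K)}\lambda_{k+1}=\gamma_{k+1},\\
\text{(ii)}\quad&pS^{(k)}\alpha_k^2=2p\big(L_0+\tfrac{\beta_0}c(K+3)\big)\tfrac{k+2}{k+3}\lambda_{k+1}\le\gamma_0\lambda_{k+1}=\gamma_{k+1},\\
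\text{(iii)}\quad&2pS^{(k)}\alpha_k^2=\tfrac{18pL_0+\sigma(k+2)(k+3)}{(k+4)^2}\le\tfrac{18pL_0(K+2)}{(k+2)(k+3)(k+4)}+\sigma=\gamma_{k+1}.
\end{aligned}$$

The maximum in (T) is at most $pS^{(k)}$ for square-root sampling. For proportional sampling it is at most $2pS^{(k)}$ when $\min_jL_j^{(k)}\ge S^{(k)}/(2p)$, and equals $pS^{(k)}$ when the block constants are equal. ∎

This completes the convergence analysis. For the parameters in (i), the bound published in [DHR13] is exactly the right side of (7) with the smoothing error $M$ left out. The next result shows that no sharper analysis can recover it.

**Proposition 1** *For every sufficiently large $K$, there is a one-dimensional instance satisfying Definition 1 and (T) on which Algorithm 1, with the parameters of Theorem 1(i), has*

$$f(x_{K+1})-f^*>\frac{2\sqrt{2p\delta\beta_0}\,R}{K+3}+\frac{2D+4pL_0R^2}{(K+2)(K+3)}. \tag{8}$$

*Proof.* Let $n=K+2\ge36$, and take

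$$p=1,\quad h=0,\quad f(x)=\frac{3|x|}n,\quad f_\mu(x)=H_\mu\Big(\frac{3x}n\Big),\quad x_0=1.$$

Definition 1 holds with $\delta=L_1=1$ and $\beta_1=\frac12$. The method is deterministic, and (T) holds by Theorem 1. We have $R=c=1$, $\mu_k=1/(k+2)$, $\gamma_0\ge2n$, $L_1^{(k)}\ge(k+2)/2$ and $D\le1$. In particular, $n$ times the right side of (8) tends to $2$.

Since $\sigma=0$, the updates are

$$y_k=(1-\alpha_k)x_k+\alpha_kv_k,\qquad x_{k+1}=y_k-\frac{f_k'(y_k)}{L_1^{(k)}},\qquad v_{k+1}=v_k-\frac{k+2}{\gamma_0}f_k'(y_k).$$

If $y_k\in[0,1]$, then $0\le f_k'(y_k)\le9(k+2)/(2n^2)$, and so

$$0\le y_k-x_{k+1}\le\frac9{n^2},\qquad 0\le v_k-v_{k+1}\le\frac{9(k+2)^2}{4n^3}. \tag{9}$$

We claim that, for $0\le k\le K+1$,

$$1-\frac{3(k+2)^3}{4n^3}\le v_k\le1,\qquad \frac14-\frac{9k}{n^2}\le x_k\le1.$$

This is clear for $k=0$. If it holds at some $k\le K$, then $v_k\ge\frac14$ and $x_k\ge0$, so $y_k\in[0,1]$. The claim at $k+1$ then follows from (9), $y_k\ge\min(x_k,v_k)$ and $(k+2)^3+3(k+2)^2\le(k+3)^3$.

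Consequently, for $k\le K$,

$$1-x_{k+1}\le(1-\alpha_k)(1-x_k)+\alpha_k\frac{3(k+2)^3}{4n^3}+\frac9{n^2}.$$

Summing as in (7) gives

$$1-x_{K+1}\le\frac{3}{2n^4(n+1)}\sum_{m=2}^nm^4+\frac9n\ \longrightarrow\ \frac3{10}.$$

Thus $\liminf_{n\to\infty}nf(x_{K+1})\ge2.1>2$, which proves (8) for large $K$. ∎

*Remark.* Conditions 1–3 alone do not give convergence if the surrogates may be nonconvex. Take $h=0$, $f=|x|$ and

$$f_\mu(x)=H_\mu(x)+\mu\Big(\frac\pi2-\arctan s\Big),\qquad s=\frac{x-1}\mu .$$

The added term lies in $[0,\pi\mu]$, and its second derivative in $x$ is at most $1/\mu$ in absolute value. Its derivative in $\mu$ is $\frac\pi2-\arctan s+\frac s{1+s^2}>0$. So the three conditions hold with $\delta=5$, $\beta_1=2$ and any $L_1>0$. Yet $f_\mu'(1)=0$ for all $\mu\le\frac12$. Started at $x_0=1$, the schedules in (i) and (ii) have $c<1$, and the iterates never move.

## 3 Conclusion

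For convex surrogates and parameters that pass the step-size test, the analysis of the Deng–Ho–Rangarajan method reduces to one potential inequality and a telescoping sum. This proves their strongly convex bound with its published constants. Their convex bound fails for the published parameters, where it holds with the leading term doubled. It holds as published once the smoothing parameter is fixed at $c/(K+3)$ and $\gamma_0$ is halved. With square-root sampling, these results need no restriction on the relative sizes of the block constants.

## References

[AQRY16] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016. arXiv:1512.09103.

[ATFC17] A. Alacaoglu, Q. Tran-Dinh, O. Fercoq, and V. Cevher. Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization. *NIPS*, 2017. arXiv:1711.03439.

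[CN24] F. Chorobura and I. Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640, 2024.

[DBW12] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2), 2012. arXiv:1103.4296.

[DHR13] Q. Deng, J. Ho, and A. Rangarajan. Stochastic coordinate descent for nonsmooth convex optimization. *NIPS Workshop on Optimization for Machine Learning*, 2013.

[LS13] Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013. arXiv:1305.1922.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[Nes10] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. CORE Discussion Paper 2010/2; *SIAM Journal on Optimization*, 22(2):341–362, 2012.

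[NS17] Y. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 27(1):110–123, 2017.

[OG12] H. Ouyang and A. Gray. Stochastic smoothing for nonsmooth minimizations: Accelerating SGD by exploiting structure. *ICML*, 2012. arXiv:1205.4481.

[TL20] Q. Tran-Dinh and D. Liu. A new randomized primal-dual algorithm for convex optimization with optimal last iterate rates. arXiv:2003.01322, 2020.
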